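# Odd Rings and Roots of Unity Slow Down Quantized Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the dual variables of the quantized primal-dual (PD) algorithm can converge in a network utility maximization (NUM) problem with $N$ equality constraints. Nekouei, Alpcan, Nair and Evans showed that the exponent of the mean square dual error is at least $-2R/N$ when the agents transmit at aggregate rate $R$. We ask for the largest constant $\kappa$ that can replace $N$. The problem data are known, the initial condition is random and bounded, the quantizers are deterministic but otherwise arbitrary, and the rate of the dual broadcasts is unrestricted.

For routing matrices in which distinct routes share at most one link, $\kappa=N$ if and only if some $N$ columns form, up to permutations, a nonsingular triangular matrix. On an odd ring with $N\ge5$ links and two-link routes, $9N/8\le\kappa\le3N/2$. For an explicit family with eight constraints and one varying coefficient $t$, we prove that $\kappa=8$ for almost every $t$. In contrast, $8+2/m\le\kappa\le8+2/\varphi(m)$ at $t=4\sin^2(\pi l/m)$, where $m\ge3$, $\gcd(l,m)=1$ and $\varphi$ is Euler's function. The optimal convergence speed is therefore discontinuous on a dense subset of $(0,4)$.

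## I. Introduction

### A. Motivation

In the NUM approach to resource allocation [1], agents adjust their demands and network nodes (NNs) adjust the prices of shared resources. When these variables travel over digital channels, the data rate limits the speed of convergence.

Nekouei *et al.* [2] quantified this limit for every quantizer. Their bound for the prices rests on a simple count: there are $N$ uncertain initial prices, and the agents' messages must carry enough information to correct all of them. The constraint matrix enters only through its number of rows.

This count ignores the order in which information becomes available. An agent that corrects one price disturbs the others on its route, so its correct action depends on actions that its neighbours have yet to choose. We show that this circularity can cost a positive fraction of the data rate. Whether it does depends on arithmetic properties of the constraint matrix.

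### B. Related Work

The bound that we sharpen is [2, Theorem 3]. Later papers give data rates sufficient for linear convergence of distributed and PD methods [3]–[5]. Lin *et al.* [6] treat quantized gradient methods, using a volume argument for the rate-dependent part of their converse. We know of no earlier improvement of [2, Theorem 3] in which only the agents' rate is constrained.

Data rates for decentralized stabilization were studied by Nair *et al.* [7] and by Yüksel and Başar [8]. In [8], controllers signal through the plant and pay for relaying information. Our schemes use the same signalling device.

Arithmetic effects are known in other communication problems. The degrees of freedom of interference channels are discontinuous at rational gains [9]. Sun [10] recently showed that a cross-ratio decides whether the cut-set bound is tight in a one-round computation problem over a finite field. Those converses use sumset inequalities and confusability arguments. Ours must allow arbitrarily many rounds of interaction.

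Several of our tools are borrowed. Running a protocol on a cover of its network goes back to Angluin [11] and Fischer *et al.* [12]. We combine this idea with the counting arguments for complete partite hypergraphs [13] and even cycles [14]. Our upper bounds use the monomial expansions of real interference alignment [15], the coefficient-by-coefficient exchange of cooperation alignment [16], and two-way relay coding [17].

### C. Contributions

First, for matrices whose distinct columns share at most one row, we show that the bound of [2] is not tight if multiplying the entries by roots of unity can lower the rank (Theorem 1). When the entries are also in $\{0,\pm1\}$, this characterizes tightness completely (Corollary 1).

Second, we improve the bound by the factor $9/8$ on odd rings with $N\ge5$ and two-link routes. We show that it cannot be improved there by more than $3/2$ (Theorem 2).

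Third, we construct a one-parameter family whose optimal exponent has a dense set of discontinuities. Their sizes are determined asymptotically along prime orders $m$ (Theorem 3). As a complement, the bound of [2] is tight for almost every matrix with a given zero pattern (Theorem 4).

All the constructions use the problem data, a bounded initial condition and time-varying alphabets, as the model of [2] permits.

Section II gives the model and Section III the results. Section IV describes the quantization scheme, Section V evaluates the bounds, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Problem Formulation

We use the model of [2]. There are $M$ agents, who maximize $\sum_iU_i(x^i)$ subject to $A\boldsymbol x=\boldsymbol b$. The matrix $A\in\mathbb R^{N\times M}$ has rank $N<M$, columns $A_i$ and rows $\bar A_j$. Agent $i$ and NN $j$ run the updates

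$$
\begin{aligned}
x^i_{k+1}&=x^i_k+\mu_k\big(U_i'(x^i_k)-A_i^\top Q^{\lambda}_k\big),\\
\lambda^j_{k+1}&=\lambda^j_k+\mu_k\big(\bar A_jQ^{x}_k-b_j\big),
\end{aligned}\tag{1}
$$

where $Q^x_k$ and $Q^\lambda_k$ are the quantized primal and dual vectors. The optimal pair is $(\boldsymbol x^\star,\boldsymbol\lambda^\star)$. We make the following assumptions throughout.

1. Each $U_i$ is twice continuously differentiable, with $U_i^{\min}\le U_i''\le U_i^{\max}<0$.
2. The step sizes satisfy $0<\mu_k\le\min_i1/|U_i^{\min}|$ and $\mu_k\to\mu^\star>0$.
3. The vectors $\boldsymbol x_0$ and $\boldsymbol\lambda_0$ are independent and have densities of finite differential entropy.
4. Both densities have bounded support.

Assumption 4 is needed only for the constructions. Logarithms are natural. Unless marked otherwise, vector norms are maximum norms.

### A. Quantizer Structure

At each time, each agent and each NN emits a symbol from a prescribed finite alphabet, which may vary with time. The symbol is a Borel function of the history of the node's own variable and of its earlier symbols. The node's coordinate of $Q^x_k$ or $Q^\lambda_k$ is a function of *that node's* symbols up to time $k$. These encoders and decoders form a quantization scheme.

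A scheme is *optimum achieving* (OA) if (1) converges to $(\boldsymbol x^\star,\boldsymbol\lambda^\star)$. If $\mathcal A_{i,k}$ is the alphabet of agent $i$ at time $k$, the agents' aggregate rate is

$$
R_x=\lim_{n\to\infty}\frac1n\sum_{k<n}\sum_{i=1}^M\log|\mathcal A_{i,k}|.
$$

The dual *distance decay exponent* (DDE) is

$$
\mathrm{DDE}_\lambda=\liminf_{k\to\infty}\frac1k\log\mathsf E\|\boldsymbol\lambda_k-\boldsymbol\lambda^\star\|_2^2 .
$$

**Definition 1.** Fix $R>0$. The *cost* $\kappa(A)$ is the supremum of the numbers $\kappa>0$ such that every OA scheme with $R_x\le R$ satisfies $\mathrm{DDE}_\lambda\ge-2R/\kappa$.

The notation omits $R$, $\boldsymbol b$, the utilities, the step sizes and the initial law, since our bounds hold for every choice of them. Theorem 3 of [2] states that $\mathrm{DDE}_\lambda\ge-2R_x/N$ for every OA scheme. Hence

$$\kappa(A)\ge N.\tag{2}$$

### B. Communication Graph and Communication Cost

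Agent $i$ and NN $j$ are adjacent when $A_{ji}\ne0$. Their sets of neighbours are $\partial i$ and $\partial j$. Two agents are *partners* if they have a common NN. Summing the dual update gives

$$
\boldsymbol\lambda_k-\boldsymbol\lambda^\star=A\boldsymbol s-\boldsymbol z,\qquad
\boldsymbol z=\boldsymbol\lambda^\star-\boldsymbol\lambda_0,\qquad
s_i=\sum_{n<k}\mu_n(Q^x_{i,n}-x^{i\star}).\tag{3}
$$

The agents must therefore solve $A\boldsymbol s=\boldsymbol z$ approximately, in such a way that each $s_i$ can be read from agent $i$'s own symbols.

**Definition 2.** A *protocol* with input $\boldsymbol z$ is a finite sequence of slots, each with a designated agent and a finite alphabet. A symbol of agent $i$ is a Borel function of $(z_j)_{j\in\partial i}$ and of the earlier symbols of $i$ and its partners. The symbols of agent $i$ form its transcript $S_i$, which lies in the product $\mathcal S_i$ of its alphabets. Its output is a function $s_i(S_i)$. The *size* of the protocol is $|\mathcal S|=\prod_i|\mathcal S_i|$. The protocol is *$\delta$-accurate at $\boldsymbol z$* if $\|A\boldsymbol s-\boldsymbol z\|\le\delta$.

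## III. Results and Discussions

### A. Routing matrices

Call $A$ *overlap-free* if any two unequal columns are both nonzero in at most one row. For a routing matrix, this means that distinct routes share at most one link. Let $\Delta$ be the largest number of nonzero entries in a row or column.

**Theorem 1.** *Let $A$ be overlap-free. Suppose that there are $m$-th roots of unity $\omega_{ji}$ such that the complex matrix $(\omega_{ji}A_{ji})$ has rank less than $N$. Then*

$$\kappa(A)\ge N+m^{-\Delta^4}.$$

*Proof:* Appendix A. ∎

The roots of unity define an $m$-fold cover of the network on which the constraints are linearly dependent. No agent can tell the cover from the original network. A protocol with too little redundancy would then solve the dependent equations for too many right-hand sides.

**Corollary 1.** *Let $A$ be overlap-free, with entries in $\{0,\pm1\}$. If some $N$ columns form, up to row and column permutations, a nonsingular triangular matrix, then $\kappa(A)=N$. Otherwise $\kappa(A)\ge N+6^{-\Delta^4}$.*

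*Proof:* Appendices A and D. ∎

The gap in Corollary 1 is small. The next result gives a gap proportional to the size of the network. A *ring matrix* is a $0/1$ matrix in which every column is supported on two cyclically consecutive rows, and every such pair of rows occurs at least once. It has rank $N$ when $N$ is odd.

**Theorem 2.** *For a ring matrix with odd $N\ge5$,*

$$\tfrac98N\le\kappa(A)\le\tfrac32N.$$

*Proof:* Appendices B and D. ∎

Adding one single-link flow creates a triangular submatrix and reduces the cost to $N$. Thus one extra flow increases the best convergence speed by at least one eighth, however large the ring is.

### B. Dependence on the coefficients

Let $H$ be the $4\times4$ matrix with diagonal entries $2$ and all other entries $1$. For $t\neq0$, put

$$
B(t)=\begin{bmatrix}B_1&0\\0&B_2(t)\\H&-H\end{bmatrix},\quad
B_1=\begin{bmatrix}1&1&-1&0\\0&1&0&-1\end{bmatrix},\quad
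B_2(t)=\begin{bmatrix}1&0&-1&0\\0&1&t&-1\end{bmatrix}.
$$

This $8\times8$ matrix is invertible. Let $A(t)$ be $B(t)$ with its first column repeated, so that $N=8$ and $M=9$.

**Theorem 3.** *For almost every $t$, $\kappa(A(t))=8$. If $t=4\sin^2(\pi l/m)$ with $m\ge3$ and $\gcd(l,m)=1$, then*

$$8+\frac2m\le\kappa(A(t))\le8+\frac2{\varphi(m)}.$$

*Proof:* Appendices B and D. ∎

These exceptional values are dense in $(0,4)$, and the optimal dual DDE is discontinuous at each of them. The communication graph is the same for every $t\ne0$. For prime $m$, the excess cost lies between $2/m$ and $2/(m-1)$. The converse is therefore asymptotically exact, including its constant.

**Theorem 4.** *Fix a zero pattern that admits rank $N$. For almost every choice of the nonzero entries, $\kappa(A)=N$.*

*Proof:* Appendix D. ∎

Consequently, no lower bound on $\kappa(A)$ that is continuous in the nonzero entries can improve (2) at any matrix. The discontinuity of our improvements is unavoidable.

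Our converses also bound the DDE of the joint PD error, since that error dominates the dual error. In our schemes the primal error decays with exponent at least $\gamma=-\log\max_i(1+\mu^\star U_i^{\max})$. Hence, for $R\le N\gamma$, all the results above hold for the joint DDE as well.

## IV. An Optimum Achieving Quantization Scheme

Suppose that for every small $\delta$ there is a protocol with at most $n_0$ slots and size at most $C\delta^{-\kappa_0}$ that is $C\delta$-accurate on $[-1,1]^N$. Here $n_0$, $C$ and $\kappa_0>0$ do not depend on $\delta$. We turn such a protocol into a quantization scheme.

Divide time into epochs of length $n=\lceil R^{-1}\log(C\delta^{-\kappa_0})\rceil$. Put $\rho=(C+1)\delta$ and $\varepsilon_h=\varepsilon_0\rho^h$, where $\varepsilon_0$ bounds $\|\boldsymbol\lambda_0-\boldsymbol\lambda^\star\|$.

An idle node uses a one-letter alphabet, and its decoder outputs the optimal value of its variable. When a node sends $\sigma\in\{1,\dots,L\}$ at time $k$, its decoder adds $e^{-k^2}\sigma/L$ to that value. Only one node sends at a time. By (1), each neighbouring encoder then recovers $\sigma$ from the next increment of its own variable.

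Epoch $h=0,1,\dots$ has three stages.

1. Each NN $j$ sends $(\lambda^{j\star}-\lambda^j_{hn})/\varepsilon_h$, rounded to a finite $\delta$-net of $[-1,1]$.
2. The agents run the protocol on this input. Each symbol is sent by its agent and then repeated by each adjacent NN.
3. All nodes are idle until the last step. In that step, the decoder of agent $i$ outputs the value that makes the sum of $\mu_k(Q^x_{i,k}-x^{i\star})$ over the epoch equal to $\varepsilon_hs_i(S_i)$. This requires no further information.

For small $\delta$, we have $\rho<1$ and $n\ge N+(N+1)n_0+1$, so the stages fit in an epoch.

**Theorem 5.** *Given protocols as above, the scheme is OA for small $\delta$, has $R_x\le R$, and uses a finite dual rate. Moreover, $\kappa(A)\le\kappa_0$.*

*Proof:* Appendix C. ∎

## V. Numerical Results

The table evaluates Theorem 3 at $l=1$, with the bounds rounded outward. Bound (2) equals $8$ in every column.

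| $m$ | 3 | 4 | 5 | 7 | 11 | 101 |
|---|---|---|---|---|---|---|
| $t$ | 3 | 2 | 1.382 | 0.753 | 0.317 | 0.0039 |
| Lower bound on $\kappa$ | 8.666 | 8.5 | 8.4 | 8.285 | 8.181 | 8.0198 |
| Upper bound on $\kappa$ | 9 | 9 | 8.5 | 8.334 | 8.2 | 8.02 |

## VI. Conclusions

The dual bound of [2] is tight for almost every constraint matrix, but it misses a cost that arises for natural routing matrices. We have characterized when this cost appears for overlap-free matrices with entries in $\{0,\pm1\}$. We have also shown that it is proportional to $N$ on odd rings and can depend discontinuously on a single coefficient. We have not determined the exact constant for rings, or whether $\kappa(A)/N$ is bounded over all matrices.

## Appendix A: Proof of Theorem 1 and the Converse in Corollary 1

In the appendices, $c$, $C$ and the constants in $O(\cdot)$ do not depend on $\delta\in(0,1]$. In the converses they do not depend on the protocol either.

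For the converses, we merge agents with equal columns by joining their transcripts and adding their outputs. This preserves the size and accuracy of a protocol and does not increase $\Delta$.

**Lemma 1.** *Let $\kappa_0>0$. Suppose that for every cube $\mathcal Z\subset\mathbb R^N$ and every $V>0$ there is $c>0$ with the following property. Every protocol that is $\delta$-accurate on a subset of $\mathcal Z$ of volume at least $V$ has size at least $c\delta^{-\kappa_0}$. Then $\kappa(A)\ge\kappa_0$.*

*Proof.* Choose $\mathcal Z$ to contain $\boldsymbol z=\boldsymbol\lambda^\star-\boldsymbol\lambda_0$ with probability at least $3/4$. Since $\boldsymbol z$ has a density, there is $V>0$ such that every set of probability at least $1/2$ has volume at least $V$.

Suppose that a scheme has $\mathrm{DDE}_\lambda<-2r<0$. For infinitely many $k$, its mean square dual error is at most $e^{-2rk}$. For each such $k$, independence lets us fix a value of $\boldsymbol x_0$ for which the same bound holds. By Markov's inequality, the dual error is then at most $\delta=2e^{-rk}$ on a subset of $\mathcal Z$ of probability at least $1/2$.

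With $\boldsymbol x_0$ fixed, the agents' symbols before time $k$ form a protocol. Indeed, $z_j$ and the symbols of the agents in $\partial j$ causally determine the trajectory and symbols of NN $j$. The symbols of the NNs in $\partial i$ causally determine the trajectory of agent $i$. The outputs are given by (3).

This protocol has log-size $k(R_x+o(1))$. The hypothesis gives $R_x\ge\kappa_0r$, as required. ∎

### Proof of Theorem 1

Consider a protocol as in Lemma 1. For $S\in\prod_i\mathcal S_i$ and $\boldsymbol e\in[-\delta,\delta]^N$, let $f(S,\boldsymbol e)=1$ if the input $\boldsymbol z=A\boldsymbol s(S)+\boldsymbol e$ lies in $\mathcal Z$ and produces the transcripts $S$. Let $f=0$ otherwise. For independent uniform arguments,

$$\mathsf Ef\ge V/X,\qquad X=|\mathcal S|(2\delta)^N.$$

*Step 1: many compatible executions.* The rank hypothesis forces $m,\Delta\ge2$. Each agent has at most $\Delta(\Delta-1)$ partners. Greedy colouring therefore gives colours $\chi(i)\in\{1,\dots,D\}$, with $D=\Delta^4$, such that any agent and its partners have pairwise different colours.

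Take independent uniform copies $S_i^a$ for $a\in\mathbb Z_m$, and $e_j^\tau$ for $\tau\in\mathbb Z_m^{\chi(\partial j)}$. For $\sigma\in\mathbb Z_m^D$, let $S^\sigma$ use copy $\sigma_{\chi(i)}$ of $S_i$. Let $\boldsymbol e^\sigma$ use the copy of $e_j$ indexed by the restriction of $\sigma$ to $\chi(\partial j)$. Then

$$\mathsf E\prod_{\sigma\in\mathbb Z_m^D}f(S^\sigma,\boldsymbol e^\sigma)\ge(V/X)^{m^D}.\tag{4}$$

To see this, start from $f$ and treat the colours in turn. For a given colour, take $m$ independent copies of the transcripts of that colour and of all current error variables in rows adjacent to it. Keep the other variables common, and multiply the $m$ resulting versions of the current product. By conditioning on the common variables and applying Jensen's inequality, the new expectation is at least the $m$-th power of the old one. After $D$ steps we obtain (4).

*Step 2: executions on a cover.* Write $\omega_{ji}=\zeta^{g_{ji}}$, where $\zeta$ is a primitive $m$-th root of unity. The cover has agents $(i,a)$ and rows $(j,a)$, with $a\in\mathbb Z_m$. Row $(j,a)$ is adjacent to $(i,a-g_{ji})$ for each $i\in\partial j$.

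Let $\tilde e_{j,a}=e_j^\tau$, where $\tau_{\chi(i)}=a-g_{ji}$ for $i\in\partial j$. Put

$$\tilde z_{j,a}=\sum_{i\in\partial j}A_{ji}\,s_i\big(S_i^{a-g_{ji}}\big)+\tilde e_{j,a}.\tag{5}$$

Call the array $(S_i^a,\tilde e_{j,a})$ *consistent* if $\tilde{\boldsymbol z}\in\mathcal Z^m$ and every $S_i^a$ follows the rules of agent $i$, applied to the inputs and partners of $(i,a)$ in the cover.

We claim that the array is consistent whenever the product in (4) equals one. Given $(i,a)$, choose $\sigma$ with $\sigma_{\chi(i)}=a$ and

$$\sigma_{\chi(i')}=a+g_{ji}-g_{ji'}\qquad(j\in\partial i,\ i'\in\partial j\setminus\{i\}).$$

This is possible because the colours involved are distinct and each partner $i'$ shares exactly one row with $i$. In the execution $(S^\sigma,\boldsymbol e^\sigma)$, agent $i$ sees precisely what $(i,a)$ sees in the cover. Also, every coordinate of $\tilde{\boldsymbol z}$ occurs as an input coordinate of such an execution. This proves the claim.

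The entries of the array are independent and uniform. Under the product of counting measure and Lebesgue measure, the consistent arrays therefore have measure at least $X^m(V/X)^{m^D}$.

*Step 3: causality.* By induction over the slots, $\tilde{\boldsymbol z}$ determines all transcripts of a consistent array. Thus (5) is injective on consistent arrays. For fixed transcripts it is a translation, so it preserves their measure.

Choose $\boldsymbol y\ne0$ with $\sum_jy_j\omega_{ji}A_{ji}=0$ for every $i$. In the sum $\sum_{j,a}y_j\zeta^a\tilde z_{j,a}$, the coefficient of $s_i(S_i^a)$ is $\zeta^a\sum_jy_j\omega_{ji}A_{ji}=0$. The sum is therefore $O(\delta)$. This confines $\tilde{\boldsymbol z}$ to a subset of $\mathcal Z^m$ of volume $O(\delta)$. Hence

$$X^m(V/X)^{m^D}\le C\delta .$$

It follows that $X\ge c\delta^{-1/(m^D-m)}$, and so $|\mathcal S|\ge c\delta^{-N-m^{-D}}$. Lemma 1 completes the proof. ∎

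### Converse in Corollary 1

Start with the set $J$ of all rows. While some column has exactly one nonzero entry in $J$, select that column and delete the corresponding row from $J$. If $J$ becomes empty, the selected columns form a nonsingular triangular matrix.

Otherwise we reach a nonempty $J$ in which every column has either no nonzero entries or at least two. This is a stopping set in the sense of [18].

Split each column's nonzero entries in $J$ into pairs and triples. Since these entries are $\pm1$, multiplication by sixth roots of unity can turn each pair into $1,-1$ and each triple into the three cube roots of unity. The rows in $J$ then sum to zero. Theorem 1 applies with $m=6$. ∎

## Appendix B: Lower Bounds in Theorems 2 and 3

### A. Preliminary lemma

Consider two parties. The left party knows $u\in\mathbb R^d$ and the right party knows $v\in\mathbb R^d$. Both know $w=(w_1,w_2,w_3)$, where $w_1,w_2\in\mathbb R^d$ and $w_3$ may be absent.

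They write on two tapes according to a fixed finite schedule. Either party may be scheduled to write on either tape. Each symbol is a Borel function of the writer's inputs and of the earlier symbols on both tapes. The final contents $T_1,T_2$ lie in finite sets $\mathcal T_1,\mathcal T_2$. Let $\alpha,\psi_1:\mathcal T_1\to\mathbb R^d$ and $\beta,\psi_2:\mathcal T_2\to\mathbb R^d$ be arbitrary functions.

**Lemma 2.** *Let $E,F$ be $d\times d$ matrices with $(FE)^m=I$. Within a fixed cube, the set of $(u,v,w)$ at which the four vectors*

$$\beta-E\alpha-u,\qquad\alpha-F\beta-v,\qquad\psi_1-w_1,\qquad\psi_2-w_2$$

*all have norm at most $\delta$ has volume at most*

$$C\,\delta^{2d+d/(2m)}\big(|\mathcal T_1||\mathcal T_2|\big)^{1/2}.$$

*In particular, if this volume is at least a fixed $V>0$, then $|\mathcal T_1||\mathcal T_2|\ge c\,\delta^{-4d-d/m}$.*

*Proof.* Fix $w$, and let $\mathcal T_h(w)=\{T\in\mathcal T_h:\|\psi_h(T)-w_h\|\le\delta\}$ for $h=1,2$.

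For $(T_1,T_2)\in\mathcal T_1(w)\times\mathcal T_2(w)$, let $\mathcal U(T_1,T_2)$ consist of those $u$ in the cube for which the left party's symbols in $(T_1,T_2)$ follow its rules and $\|\beta(T_2)-E\alpha(T_1)-u\|\le\delta$. Define $\mathcal V(T_1,T_2)$ in the same way for the right party and the second vector. Both sets have volume at most $(2\delta)^d$.

Let $W$ be the matrix whose $(T_1,T_2)$ entry is the smaller of these two volumes. The successful pairs $(u,v)$ form the union of the sets $\mathcal U\times\mathcal V$. Their volume $V(w)$ therefore satisfies

$$
V(w)\le(2\delta)^d\sum_{T_1,T_2}W(T_1,T_2)
\le(2\delta)^d\,\|W\|_{\rm op}\big(|\mathcal T_1(w)||\mathcal T_2(w)|\big)^{1/2},\tag{6}
$$

where $\|W\|_{\rm op}$ is the largest singular value of $W$.

For each cyclic sequence $(T_1^a,T_2^a)_{a\in\mathbb Z_m}$, consider the set

$$\prod_{a\in\mathbb Z_m}\mathcal U(T_1^a,T_2^a)\times\mathcal V(T_1^{a+1},T_2^a).\tag{7}$$

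Let $(u^a,v^a)_a$ be a point of it. Each left symbol on $T_1^a$ or $T_2^a$ is determined by $u^a$ and the earlier symbols on those two tapes. Each right symbol on $T_1^{a+1}$ or $T_2^a$ is determined by $v^a$ and the earlier symbols on those two tapes. By induction over the schedule, the point determines all $2m$ tapes. The sets (7) are thus disjoint, and their total volume is at least

$$\operatorname{tr}\big((WW^\top)^m\big)\ge\|W\|_{\rm op}^{2m}.$$

On the other hand, put $G=FE$. Every point of (7) satisfies

$$\alpha(T_1^{a+1})=G\alpha(T_1^a)+Fu^a+v^a+O(\delta).$$

Going once around the cycle and using $G^m=I$ gives

$$\sum_{a=1}^mG^{m-a}(Fu^a+v^a)=O(\delta).$$

Given the other coordinates, this confines $v^m$ to a cube of side $O(\delta)$. The total volume is therefore $O(\delta^d)$, and $\|W\|_{\rm op}\le C\delta^{d/(2m)}$.

Finally, $\int|\mathcal T_h(w)|\,dw\le C\delta^d|\mathcal T_h|$ for $h=1,2$. Integrating (6) over $w$ and applying the Cauchy–Schwarz inequality proves the lemma. ∎

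In both applications, $(u,v,w)$ is a fixed invertible linear function of $\boldsymbol z$. A $\delta$-accurate output makes the four vectors $O(\delta)$. These changes affect only the constants.

### B. Lower bound in Theorem 2

After merging equal columns, the equations are $s_j+s_{j+1}=z_j$ for $j\in\mathbb Z_N$. The left party runs agents $2$ and $3$, and the right party runs all the others. Take $T_1=(S_1,S_2)$ and $T_2=(S_3,S_4)$. Put

$$
\alpha=s_2,\quad\beta=s_3,\quad\psi_1=s_1+s_2,\quad\psi_2=s_3+s_4,
$$

$$
u=z_2,\quad v=z_1-\sum_{j=3}^N(-1)^{j-1}z_j,\quad w_1=z_1,\quad w_2=z_3,\quad w_3=(z_5,\dots,z_N).
$$

Each party knows the inputs of its agents. Every symbol that it needs from the other party appears on a tape. The right party computes the symbols of agents $5,\dots,N$ internally.

For an accurate output, $\beta+\alpha=u+O(\delta)$. Since $N$ is odd, also $\alpha-\beta=v+O(\delta)$. Lemma 2 with $d=1$, $E=-1$, $F=1$ and $m=2$ gives

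$$|\mathcal S_1||\mathcal S_2||\mathcal S_3||\mathcal S_4|\ge c\delta^{-9/2}.$$

Multiplying the $N$ cyclic shifts of this inequality gives $|\mathcal S|^4\ge c\delta^{-9N/2}$. By Lemma 1, $\kappa(A)\ge9N/8$. ∎

### C. Lower bound in Theorem 3

The matrix $H$ is invertible and has no zero entries. Hence all agents are partners, and all know $(w^1,\dots,w^4)^\top=H^{-1}(z_5,\dots,z_8)^\top$. The system $B(t)\boldsymbol s=\boldsymbol z$ reads

$$
\begin{gathered}
s_1+s_2-s_3=z_1,\qquad s_2-s_4=z_2,\\
s_5-s_7=z_3,\qquad s_6+ts_7-s_8=z_4,\\
s_i-s_{i+4}=w^i\qquad(1\le i\le4).
\end{gathered}\tag{8}
$$

The left party runs agents $1,\dots,4$, and the right party runs agents $5,\dots,8$. Tape 1 holds the transcripts of agents $1,2,5,6$, and tape 2 those of agents $3,4,7,8$. Put

$$
\alpha=(s_1,s_2),\quad\beta=(s_3,s_4),\quad\psi_1=\alpha-(s_5,s_6),\quad\psi_2=\beta-(s_7,s_8),
$$

$$
w_1=(w^1,w^2),\quad w_2=(w^3,w^4),\quad
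E=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad F=\begin{bmatrix}1&0\\-t&1\end{bmatrix},
$$

$$
u=-(z_1,z_2),\qquad v=(z_3,z_4)+w_1-Fw_2 .
$$

Then (8) says exactly that the four vectors in Lemma 2 vanish.

The matrix $FE$ has determinant $1$ and trace $2-t=2\cos(2\pi l/m)$. Its eigenvalues are two distinct $m$-th roots of unity, so $(FE)^m=I$. Lemma 2 with $d=2$ gives $|\mathcal S|\ge c\delta^{-8-2/m}$. Lemma 1 completes the proof. ∎

## Appendix C: Proof of Theorem 5

The agents use a total log-alphabet size of $\log|\mathcal S|\le nR$ per epoch, so $R_x\le R$. The NNs use the same finite alphabets in every epoch, so their rate is finite.

Suppose that $\|\boldsymbol\lambda_{hn}-\boldsymbol\lambda^\star\|\le\varepsilon_h$, and let $\boldsymbol z=(\boldsymbol\lambda^\star-\boldsymbol\lambda_{hn})/\varepsilon_h$. Stage 3 gives

$$\boldsymbol\lambda_{(h+1)n}-\boldsymbol\lambda^\star=\varepsilon_h(A\boldsymbol s-\boldsymbol z).$$

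The protocol error is at most $C\delta$ and the rounding error at most $\delta$. The right side thus has norm at most $\varepsilon_{h+1}$, and the bound holds for all $h$ by induction. Within epoch $h$, signalling changes the dual variables by $O(ne^{-(hn)^2})$. Hence they converge, and $\mathrm{DDE}_\lambda\le(2/n)\log\rho$.

Since $U_i'(x^{i\star})=A_i^\top\boldsymbol\lambda^\star$, Assumptions 1 and 2 give

$$|x^i_{k+1}-x^{i\star}|\le(1+\mu_kU_i^{\max})|x^i_k-x^{i\star}|+O(e^{-k^2}).$$

The primal variables therefore converge with exponent at least $\gamma>0$, and the scheme is OA. Finally, $(2/n)\log\rho\to-2R/\kappa_0$ as $\delta\to0$. Thus $\kappa(A)\le\kappa_0$. ∎

## Appendix D: Upper Bounds

### A. Preliminary lemma

Call $\boldsymbol\theta\in\mathbb R^K$ with $\theta_1=1$ *admissible* if, for every $\eta>0$, there is $c>0$ such that

$$|\boldsymbol n\cdot\boldsymbol\theta|\ge c\|\boldsymbol n\|^{-(K-1)-\eta}\qquad\text{for all nonzero }\boldsymbol n\in\mathbb Z^K.$$

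We use two known examples.

**(a)** If $t$ is a real algebraic integer of degree $K$, then $(1,t,\dots,t^{K-1})$ is admissible. Indeed, $\boldsymbol n\cdot\boldsymbol\theta$ has a nonzero integer norm, and its other $K-1$ conjugates are $O(\|\boldsymbol n\|)$.

**(b)** Let $1,f_2,\dots,f_K$ be linearly independent real analytic functions on a connected open subset of $\mathbb R^p$. Their vector of values is admissible at almost every point. This is the extremality theorem of Kleinbock and Margulis [19, Theorem A]. We apply it to finite sets of monomials.

**Lemma 3.** *Let $\boldsymbol\theta$ be admissible, let $\eta>0$, and put $q=\delta^{-(1+\eta)/K}$. For small $\delta$, every $z$ in a fixed bounded interval is within $\delta$ of $q^{-1}\boldsymbol n\cdot\boldsymbol\theta$ for some $\boldsymbol n\in\mathbb Z^K$ with $\|\boldsymbol n\|\le q^{1+\eta}$.*

*Proof.* This is a standard transference argument. The vectors

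$$\big(q^{K-1}\boldsymbol n\cdot\boldsymbol\theta,\ n_2/q,\ \dots,\ n_K/q\big),\qquad\boldsymbol n\in\mathbb Z^K,$$

form a lattice of covolume one. Fix $\eta'>0$. A nonzero lattice vector of norm at most one has $\|\boldsymbol n\|=O(q)$, so its first coordinate has magnitude at least $cq^{-\eta'}$.

By Minkowski's second theorem, the product of the successive minima is at most one. The last minimum, and hence the covering radius, is therefore $O(q^{(K-1)\eta'})$. A lattice vector nearest to $(q^Kz,0,\dots,0)$ gives an error of $O(q^{-K+(K-1)\eta'})$, with $\|\boldsymbol n\|=O(q^{1+(K-1)\eta'})$. Taking $\eta'$ small enough proves the lemma. ∎

All agents who know an input select the same approximation, namely the first in a fixed enumeration. We call its coefficients *digits*. We use the same word for rational linear combinations of digits whose coefficients do not depend on $\delta$. A digit takes $O(q^{1+\eta})$ values.

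Suppose that the agents can solve the system exactly for the approximated inputs by sending $n_0$ digits in total, with $n_0$ independent of $\delta$ and $\eta$. The protocol is then $O(\delta)$-accurate and has size $O(\delta^{-(1+\eta)^2n_0/K})$. Applying Theorem 5 and letting $\eta\to0$ gives

$$\kappa(A)\le n_0/K.\tag{9}$$

From now on, inputs are replaced by their approximations. Unused agents remain silent and output zero.

### B. Upper bound in Corollary 1

Take $K=1$. The $N$ agents of the triangular submatrix solve the system by substitution, each announcing its one digit. By (9) and (2), $\kappa(A)=N$. ∎

### C. Upper bound in Theorem 2

Use one agent per route, so that agent $j$ knows $z_{j-1}$ and $z_j$. Let $K$ be even, and apply (a) to $2^{1/K}$. Put

$$y_j=(-1)^{j-1}z_j,\qquad P_j=\sum_{i<j}y_i,\qquad\bar P_j=\sum_{i\ge j}y_i\qquad(1\le j\le N).$$

Then $P_j+\bar P_j=2s_1$. For $1\le h\le K/2$, let $P_j(h)$ be digit $h$ of $P_j$, and let $\bar P_j(h)$ be digit $K/2+h$ of $\bar P_j$. Set both to zero for other $h$. In round $\tau=1,\dots,K/2+N-1$, agent $j$ sends

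$$P_j(\tau-j+1)+\bar P_j(\tau-N+j).\tag{10}$$

We check by induction that each agent knows both of its summands. This holds in round 1. Also, agent $1$ always knows $P_1=0$, and agent $N$ always knows $\bar P_N=y_N$.

For $j<N$, agent $j+1$ can compute the second summand of (10) from $y_j$ and its own second summand in round $\tau-1$, which is zero when $\tau=1$. It thus recovers the first summand. Using $y_j$ again, it obtains its own first summand for round $\tau+1$. Symmetrically, for $j>1$, agent $j-1$ obtains its own second summand for round $\tau+1$.

At the end, agent $N$ knows the first $K/2$ digits of $2s_1=P_N+y_N$, and hence those of $s_N=z_N-s_1$. Agent $1$ knows the remaining digits of $s_1$. Starting from these, each agent announces its own $K$ digits, using $s_j+s_{j+1}=z_j$ around the ring.

At most $N(3K/2+N)$ digits are sent. Letting $K\to\infty$ in (9) gives $\kappa(A)\le3N/2$. ∎

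### D. Upper bounds in Theorem 3

Expand $z_1,\dots,z_4$ and $w^1,\dots,w^4$ in $(1,t,\dots,t^{K-1})$. Index the digits by $h=0,\dots,K-1$.

Once agent 7 announces digit $s_{7,h}$, agents $5,1,3,2,4,6,8$ can announce their digits of index $h$, in that order. They use, respectively,

$$
\begin{gathered}
s_5=s_7+z_3,\quad s_1=s_5+w^1,\quad s_3=s_7+w^3,\quad s_2=z_1-s_1+s_3,\\
s_4=s_2-z_2,\quad s_6=s_2-w^2,\quad s_8=s_4-w^4 .
\end{gathered}
$$

Each agent knows the input in its formula. Call these eight announcements a *sweep*. A sweep enforces digit $h$ of every equation in (8) except $s_6+ts_7-s_8=z_4$.

*The exceptional values.* The number $t=2-2\cos(2\pi l/m)$ is a nonzero algebraic integer of degree $K=\varphi(m)/2$. Write $t^K=\sum_{h<K}a_ht^h$ with $a_h\in\mathbb Z$. The solution of (8) satisfies

$$s_7=(z_4-z_2+w^2-w^4)/t .$$

Division by $t$ acts on digit vectors by a fixed rational matrix. Agent 2 sends digit $K-1$ of $z_2/t$. Agent 7 knows the other terms, so it obtains $s_{7,K-1}$.

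The agents now perform sweeps for $h=K-1,\dots,0$. After sweep $h\ge1$, agent 7 finds its next digit from

$$s_{7,h-1}=z_{4,h}-s_{6,h}+s_{8,h}-a_hs_{7,K-1}.$$

They send $8K+1$ digits in total. By (9), $\kappa(A(t))\le8+2/\varphi(m)$.

*Almost every value.* By (b), for almost every $t$ the vector $(1,t,\dots,t^{K-1})$ is admissible for every $K$. Set $s_{7,K-1}=0$ and perform the same sweeps, now using

$$s_{7,h-1}=z_{4,h}-s_{6,h}+s_{8,h}.$$

All equations in (8) then hold as polynomial identities in $t$, apart from the constant term of the fourth. Its defect $\xi=z_{4,0}-s_{6,0}+s_{8,0}$ is a digit known to agent 7.

Agent 7 announces $\xi$, and the other seven agents repeat it, so that it appears in every transcript. Each agent adds to its output its own coordinate of $q^{-1}\xi$ times the fourth column of $B(t)^{-1}$. The system is now solved exactly with $8K+8$ digits. Letting $K\to\infty$ and using (2) gives $\kappa(A(t))=8$. ∎

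### E. Proof of Theorem 4

Choose and order $N$ columns so that the resulting matrix $B$ has nonzero diagonal and is invertible for almost every choice of entries. Divide each row by its diagonal entry. The system becomes

$$(I+\Theta)\boldsymbol s=\boldsymbol z',\qquad z'_j=z_j/B_{jj}.$$

Agent $j$ knows $z'_j$ and is a partner of every $i$ with $\Theta_{ji}\ne0$. Let $\boldsymbol\vartheta\in\mathbb R^p$ list the nonzero entries of $\Theta$. If $p=0$, each agent announces one digit with $K=1$, so assume $p\ge1$.

By (b) and Fubini's theorem, for almost every $A$ and every $L$, the monomials $\boldsymbol\vartheta^\nu$ of degree $|\nu|\le L$ form an admissible vector. Its length is $K=\binom{L+p}{p}$. Let $n_{j,\nu}$ be the digits of $z'_j$. In order of increasing $|\nu|$, agent $j$ announces

$$u_{j,\nu}=n_{j,\nu}-\sum_{i:\,\Theta_{ji}\ne0}u_{i,\nu-\mathbf 1_{ji}}.$$

Here $\mathbf 1_{ji}$ is the exponent vector of $\Theta_{ji}$, and terms with a negative exponent are zero. The values $\tilde s_j=q^{-1}\sum_\nu u_{j,\nu}\boldsymbol\vartheta^\nu$ satisfy

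$$
(I+\Theta)\tilde{\boldsymbol s}=\boldsymbol z'+\boldsymbol e,\qquad
e_j=q^{-1}\sum_i\Theta_{ji}\sum_{|\nu|=L}u_{i,\nu}\boldsymbol\vartheta^\nu .
$$

The defect involves only the digits of degree $L$, of which each agent has $Kp/(L+p)$. Relay these digits within each connected component of the undirected graph of $\Theta$, until every agent of the component has announced all of them.

The matrix $I+\Theta$ is block diagonal over these components. Agent $j$'s own transcript therefore determines coordinate $j$ of the exact solution $\tilde{\boldsymbol s}-(I+\Theta)^{-1}\boldsymbol e$. By (9),

$$\kappa(A)\le N\Big(1+\frac{Np}{L+p}\Big).$$

Letting $L\to\infty$ and using (2) completes the proof. ∎
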